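# A Direct Proof of the Model Theorem for the First Order Theory of Diagram Chasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahboubi and Piquerez gave a many-sorted theory whose sorts are finite quivers, and showed that its models are, up to isomorphism, the systems of diagrams in small categories. We give a shorter proof, which uses neither free categories nor quotients and treats the acyclic and the cyclic signatures at once. Two axioms have to be corrected for every category to be a model; the converse implication holds with or without these corrections. We also derive their undecidability results from Markov's theorem on monoids, using quivers with only three vertices.

**Keywords.** Diagram chasing, many-sorted logic, small categories, decidability

## 1 Introduction

A proof by diagram chasing handles diagrams in a few elementary ways: it extracts a piece of a diagram, glues two diagrams along a common part, or observes that a diagram commutes. Mahboubi and Piquerez [4] built a formal language on these operations, in which a variable denotes a whole diagram and its sort is the shape of that diagram.

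**Definition 1** ([4]). The signature $\mathring\Sigma$ has the finite quivers as sorts. It has a predicate $\mathrm{commute}_Q$ on each sort $Q$, and a function symbol $\mathrm{restr}_m$ from sort $Q$ to sort $Q'$ for each morphism $m\colon Q'\to Q$. The signature $\Sigma$ retains only the acyclic quivers and the embeddings between them.

The main theorem of their article [4, Theorem 18] states that, over either signature, an explicit list of axioms characterizes the diagrams in small categories. Their results on abelian categories and on decidability rest on it. Their proof extracts a quiver $\mathcal G$ from a model, forms the free category on $\mathcal G$, and divides it by a congruence. It then compares the model with this quotient, by means of three translation maps, an injectivity argument, and a surjectivity argument with four cases. It is written out for $\Sigma$ only.

We show that no second object has to be built: the quiver $\mathcal G$ is itself a category. We first replace the model by an isomorphic one whose elements are the morphisms $Q\to\mathcal G$. The axioms then supply a composition and identities on $\mathcal G$, and each category law takes one line. The model and this category have the same diagrams and the same restrictions by construction. Only the predicate $\mathrm{commute}$ remains to be compared, and a one-line induction does this.

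Section 2 sets up the vocabulary. Section 3 recalls the axioms, with two necessary corrections, and proves the theorem without appealing to any earlier result. Section 4 applies it to undecidability, and Section 5 discusses related work. Numbering and comments on the text of [4] refer to its arXiv version of November 2023.

## 2 Preliminaries

### 2.1 Quivers

**Definition 2** (Quiver). A *general quiver* $\mathcal G$ consists of a set $V_{\mathcal G}$ of vertices, a set $A_{\mathcal G}$ of arrows, and source and target maps $s,t\colon A_{\mathcal G}\to V_{\mathcal G}$. A *morphism* maps vertices to vertices and arrows to arrows, and commutes with $s$ and $t$. An injective morphism is an *embedding*. A *quiver* is a general quiver whose vertices and arrows form finite subsets of $\mathbb N$.

Pushouts are understood in the usual sense, given by the universal property. They are computed separately on vertices and on arrows.

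Let $P_k$ be the quiver $0\to1\to\dots\to k$. A *path* of length $k$ in $\mathcal G$ is a morphism $P_k\to\mathcal G$. We identify vertices with paths of length $0$, called *trivial*, and arrows with paths of length $1$. The path "$p$, then $q$" is written $pq$. Two paths are *parallel* if they have the same source and the same target. A quiver is *acyclic* if all its paths are embeddings.

The following acyclic quivers occur below.

- The *boundaries* $\partial P_0=\varnothing$ and $\partial P_1$, the latter consisting of the two vertices of $P_1$. For $k\ge1$, the embedding $\partial_k\colon\partial P_1\to P_k$ selects the first and the last vertex.
- The *triangle* $\Delta$, with arrows $\alpha\colon0\to1$, $\beta\colon1\to2$ and $\gamma\colon0\to2$.
- The quiver $K$, with two arrows $\kappa_1,\kappa_2\colon0\to1$.
- For $k,l\ge1$, the *bigon* $B_{k,l}$, any chosen pushout of $\partial_k$ and $\partial_l$. Its *sides* $i\colon P_k\to B_{k,l}$ and $j\colon P_l\to B_{k,l}$ form its only pair of distinct parallel paths.

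### 2.2 Diagrams

We write $f\cdot g$ for the composite "$f$, then $g$" in a category, and $1_v$ for the identity of $v$. Each path $p$ in the underlying quiver of a category has a composite $\mathrm{comp}(p)$, defined by
$$\mathrm{comp}(v)=1_v,\qquad \mathrm{comp}(pf)=\mathrm{comp}(p)\cdot f .$$

**Definition 3** (Diagram). A *diagram* over $Q$ in a small category $\mathcal C$ is a morphism $x$ from $Q$ to the underlying quiver of $\mathcal C$. It is *commutative* if $\mathrm{comp}(x\circ p)=\mathrm{comp}(x\circ q)$ for all parallel paths $p,q$ of $Q$.

In [4], a diagram is a functor on the free category over $Q$, which is the same data.

### 2.3 Many-sorted logic, categorical interpretation

We abbreviate $\mathrm{restr}_m(x)$ to $m^*x$. An *interpretation* $\mathcal M$ of either signature consists of possibly empty sets $\mathcal M_Q$, maps $m^*$ between them, and subsets $\mathrm{commute}_Q\subseteq\mathcal M_Q$. An *isomorphism* is a family of bijections which commute with the maps and match the subsets.

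**Definition 4** (Categorical interpretation). An interpretation $\mathcal M$ is *based on* a general quiver $\mathcal G$ if
$$\mathcal M_Q=\mathrm{Hom}(Q,\mathcal G)\qquad\text{and}\qquad m^*x=x\circ m .$$
Nothing is required of its predicates. The *categorical interpretation* of a small category $\mathcal C$ is the one based on the underlying quiver of $\mathcal C$ in which $\mathrm{commute}$ holds exactly for the commutative diagrams.

## 3 The theory of diagrams over small categories

### 3.1 Axioms

We recall the axioms of [4] under their original names. Equality is written $\approx$. The free variables of an axiom are universally quantified, and each axiom is taken for all sorts and morphisms for which it makes sense. For $x$ of sort $P_k$, the terms $s(x)$ and $t(x)$ are the restrictions of $x$ to the vertices $0$ and $k$.

**Restriction and gluing.**

- $\mathrm{EmptyEU}$: there is exactly one element of sort $\varnothing$.
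- $\mathrm{RestrComp}$: $m^*(n^*x)\approx(n\circ m)^*x$.
- $\mathrm{PushoutEU}$: for each pushout square $n_1\circ m_1=n_2\circ m_2$,
$$m_1^*x_1\approx m_2^*x_2\ \to\ \exists!\,x,\ \ n_1^*x\approx x_1\wedge n_2^*x\approx x_2 .$$

**Composition, identities and equality of paths.** For $x,y,z$ of sort $P_1$, set
$$\mathrm{Comp}(x,y,z)\colon\quad\exists_\Delta w,\ \ \alpha^*w\approx x\wedge\beta^*w\approx y\wedge\gamma^*w\approx z\wedge\mathrm{commute}(w).$$
For $x$ of sort $P_k$ and $y$ of sort $P_l$, we write $x\sim y$ for the formula $\mathrm{EqPath}(x,y)$ of [4]. When $k,l\ge1$, it is
$$\partial_k^*x\approx\partial_l^*y\ \wedge\ \forall_{B_{k,l}}w,\ \bigl(i^*w\approx x\wedge j^*w\approx y\to\mathrm{commute}(w)\bigr).$$
For $x$ of sort $P_0$ and $y$ of sort $P_1$, set
$$\mathrm{Id}(x,y)\colon\quad s(y)\approx x\ \wedge\ \forall z,w,\ \bigl(\mathrm{Comp}(y,z,w)\to z\sim w\bigr)\wedge\bigl(\mathrm{Comp}(z,y,w)\to z\sim w\bigr).$$
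When $k=l=0$, the formula $x\sim y$ is $x\approx y$. When $k=0<l$, both $x\sim y$ and $y\sim x$ stand for $\exists z,\ \mathrm{Id}(x,z)\wedge z\sim y$. The axioms on these formulas are the following.

- $\mathrm{CompE}$: $t(x)\approx s(y)\to\exists z,\ \mathrm{Comp}(x,y,z)$.
- $\mathrm{IdE}$: $\exists y,\ \mathrm{Id}(x,y)$.
- $\mathrm{EqPathRefl}$, $\mathrm{EqPathSym}$, $\mathrm{EqPathTrans}$: the relation $\sim$ is reflexive, symmetric and transitive.
- $\mathrm{EqPathConcat}$:
$$x\sim y\wedge x'\sim y'\wedge t(x)\approx s(x')\wedge\mathrm{Conc}(x,x',x'')\wedge\mathrm{Conc}(y,y',y'')\ \to\ x''\sim y''.$$

Here $\mathrm{Conc}(x,x',x'')$, of arity $P_k\times P_{k'}\times P_{k+k'}$, says that $x''$ restricts to $x$ on the initial segment of length $k$ and to $x'$ on the final segment of length $k'$.

**Commutativity.**

- $\mathrm{ComEq}$: for $x$ of sort $K$, $\ \mathrm{commute}(x)\to\kappa_1^*x\approx\kappa_2^*x$.
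- $\mathrm{PathCom}$: for $x$ of sort $Q$, $\ \mathrm{commute}(x)\leftrightarrow\bigwedge_{p,q}\ p^*x\sim q^*x$, where $(p,q)$ ranges over the pairs of parallel paths of $Q$.

If $Q$ has a cycle, this conjunction is infinite, as it is in [4]. We give it its evident meaning, and Remark 10 shows that a finite part of it suffices.

**Definition 5.** The theory $\mathring{\mathcal T}_{\rm cat}$ consists of all these axioms. The theory $\mathcal T_{\rm cat}$ consists of those which are formulas over $\Sigma$.

**Remark 6.** We have made two corrections to the text of [4].

1. The premise $t(x)\approx s(y)$ of $\mathrm{CompE}$ is missing there. Without it, the axiom fails for the identities of two distinct objects.
2. There, $\mathrm{PushoutEU}$ is imposed on every commutative square in which the images of $n_1$ and $n_2$ cover the codomain and intersect in the image of $n_1\circ m_1$. All pushouts have this property, and for squares of embeddings it characterizes them, so nothing changes for $\Sigma$. For $\mathring\Sigma$ it also allows $n_1\colon\partial P_1\to P_0$ with the other two corners empty, and that instance forces all objects to be equal.

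The first assertion of the theorem below is therefore false without these corrections. The printed axioms imply the corrected ones, so our proof of the second assertion covers both versions.

### 3.2 Models

**Theorem 7** ([4, Theorem 18]). *With the axioms of Section 3.1, the categorical interpretation of any small category over $\Sigma$, resp. $\mathring\Sigma$, satisfies $\mathcal T_{\rm cat}$, resp. $\mathring{\mathcal T}_{\rm cat}$. Conversely, every model of either theory is isomorphic to the categorical interpretation of a small category.*

Fix either signature. An interpretation based on $\mathcal G$ satisfies the three axioms of restriction and gluing, because the functor $\mathrm{Hom}(-,\mathcal G)$ sends $\varnothing$ to a point and pushouts to fibre products. Its elements of sort $P_k$ are paths of $\mathcal G$, and $\mathrm{EqPathConcat}$ reads
$$p\sim q\ \text{ and }\ p'\sim q'\quad\Longrightarrow\quad pp'\sim qq',\qquad\text{whenever }pp'\text{ and }qq'\text{ exist.}\tag{1}$$

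*Proof of the first assertion.* In a categorical interpretation, $\mathrm{Comp}(f,g,h)$ means that $f\cdot g$ is defined and equals $h$. We claim that, for all paths $p$ and $q$,
$$p\sim q\quad\Longleftrightarrow\quad\mathrm{comp}(p)=\mathrm{comp}(q).\tag{2}$$
This holds for nontrivial paths, since a diagram over a bigon commutes exactly when its sides have the same composite. It follows that $\mathrm{Id}(v,1_v)$ holds. Conversely, $\mathrm{Id}(v,e)$ applied to $\mathrm{Comp}(1_v,e,e)$ gives $1_v\sim e$, that is, $e=1_v$. Thus $\mathrm{Id}(v,e)$ means $e=1_v$, which yields (2) when $p$ or $q$ is trivial.

Now $\mathrm{CompE}$ and $\mathrm{IdE}$ assert that composites and identities exist. The four $\mathrm{EqPath}$ axioms follow from (2) and $\mathrm{comp}(pp')=\mathrm{comp}(p)\cdot\mathrm{comp}(p')$. Finally, $\mathrm{ComEq}$ is a case of Definition 3, and by (2) $\mathrm{PathCom}$ restates that definition. ∎

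The converse uses two lemmas.

**Lemma 8.** *An interpretation $\mathcal M$ satisfying $\mathrm{EmptyEU}$, $\mathrm{RestrComp}$ and $\mathrm{PushoutEU}$ is isomorphic to one based on a general quiver.*

*Proof.* Let $\mathcal G=(\mathcal M_{P_0},\mathcal M_{P_1},s,t)$. For $x\in\mathcal M_Q$, let $\Psi_Q(x)$ send each vertex or arrow $c$ of $Q$ to $c^*x$. By $\mathrm{RestrComp}$, this is a morphism $Q\to\mathcal G$, and $\Psi(m^*x)=\Psi(x)\circ m$. It suffices to show that each map $\Psi_Q\colon\mathcal M_Q\to\mathrm{Hom}(Q,\mathcal G)$ is bijective, as the predicates can then be transported along $\Psi$.

For $Q=\varnothing$, this is $\mathrm{EmptyEU}$. For $Q=P_0$ or $P_1$, we have $\mathrm{Hom}(Q,\mathcal G)=\mathcal M_Q$ and $\Psi_Q=\mathrm{id}^*$, which is bijective by $\mathrm{PushoutEU}$ for the square of identities.

For the other quivers we use lexicographic induction on $(\mathrm{card}\,A_Q,\mathrm{card}\,V_Q)$. Let $c\colon P_d\to Q$ be an arrow if $Q$ has one, and a vertex otherwise. Let $Q'$ be $Q$ with $c$ deleted. Then $Q$ is the pushout of
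$$Q'\longleftarrow\partial P_d\longrightarrow P_d .$$
If $Q$ is acyclic, then $c$ is not a loop, so this square consists of embeddings of acyclic quivers. Hence $\mathrm{PushoutEU}$ applies in either signature. It identifies $\Psi_Q$ with the map
$$\mathcal M_{Q'}\times_{\mathcal M_{\partial P_d}}\mathcal M_{P_d}\ \longrightarrow\ \mathrm{Hom}(Q',\mathcal G)\times_{\mathrm{Hom}(\partial P_d,\mathcal G)}\mathrm{Hom}(P_d,\mathcal G)$$
induced by $\Psi_{Q'}$, $\Psi_{\partial P_d}$ and $\Psi_{P_d}$. These three maps are bijective, the first two by induction. Hence so is $\Psi_Q$. ∎

**Lemma 9.** *In a model based on $\mathcal G$, the following hold.*

1. *If $f$ and $g$ are arrows and $f\sim g$, then $f=g$.*
2. *For arrows $f\colon u\to v$ and $g\colon v\to w$, there is an arrow $f\cdot g\colon u\to w$ with $fg\sim f\cdot g$.*
3. *For each vertex $v$, there is an arrow $1_v\colon v\to v$ with $v\sim1_v$.*

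*Proof.* 1. By definition of $\sim$, the arrows $f$ and $g$ are parallel, so they define a morphism $x\colon K\to\mathcal G$. Since $f\sim g$ and $\sim$ is reflexive and symmetric, $\mathrm{PathCom}$ gives $\mathrm{commute}(x)$. Then $\mathrm{ComEq}$ gives $f=g$.

2\. By $\mathrm{CompE}$, some $x\colon\Delta\to\mathcal G$ with $x(\alpha)=f$ and $x(\beta)=g$ satisfies $\mathrm{commute}$. Then $fg\sim x(\gamma)$ by $\mathrm{PathCom}$.

3\. By $\mathrm{IdE}$, there is an arrow $e\colon v\to v'$ with $\mathrm{Id}(v,e)$. Since $e\sim e$, we have $v\sim e$. To see that $v'=v$, take an arrow $g$ with source $v'$ (by $\mathrm{IdE}$) and an arrow $h$ with $\mathrm{Comp}(e,g,h)$ (by $\mathrm{CompE}$). Then $\mathrm{Id}(v,e)$ gives $g\sim h$, so $v'=s(g)=s(h)=v$. ∎

*Proof of the second assertion.* By Lemma 8, we may assume that the model $\mathcal M$ is based on a general quiver $\mathcal G$. Equip $\mathcal G$ with the operations of Lemma 9. For consecutive arrows $f,g,h$, with $f\colon u\to v$, property (1) gives
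$$(f\cdot g)\cdot h\ \sim\ (f\cdot g)\,h\ \sim\ fgh\ \sim\ f\,(g\cdot h)\ \sim\ f\cdot(g\cdot h),$$
$$1_u\cdot f\ \sim\ 1_u\,f\ \sim\ f\ \sim\ f\,1_v\ \sim\ f\cdot1_v .$$
Equivalent arrows are equal, by Lemma 9. Hence these operations make $\mathcal G$ a small category $\mathcal C$. Its categorical interpretation is based on $\mathcal G$, so it has the same sets and the same restriction maps as $\mathcal M$.

In $\mathcal M$, every path $p$ satisfies $p\sim\mathrm{comp}(p)$. Indeed $v\sim1_v$, and by induction on the length,
$$pf\ \sim\ \mathrm{comp}(p)\,f\ \sim\ \mathrm{comp}(p)\cdot f\ =\ \mathrm{comp}(pf).$$
Since equivalent arrows are equal, (2) holds in $\mathcal M$. The axiom $\mathrm{PathCom}$ now says that $\mathrm{commute}(x)$ holds exactly when $x$ is a commutative diagram in $\mathcal C$. Thus $\mathcal M$ is the categorical interpretation of $\mathcal C$. ∎

This completes the proof of Theorem 7. The next two remarks shorten the list of axioms.

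**Remark 10** (Finite conjunctions). Theorem 7 remains true if $\mathrm{PathCom}$ is restricted to paths of length at most $n=\mathrm{card}\,V_Q$, which makes $\mathring{\mathcal T}_{\rm cat}$ a first order theory. Nothing changes for acyclic $Q$. The other instances enter each half of the proof only after (2) is established. So it suffices to check that a diagram $x$ commutes as soon as parallel paths of length at most $n$ have equal composites under $x$.

A path which repeats a vertex contains a closed subpath of length between $1$ and $n$. This subpath is parallel to a trivial path, so deleting it does not change the composite. Repeating this reduces every path to one of length less than $n$, which proves the claim.

**Remark 11** (Redundant axioms). $\mathrm{EqPathSym}$ and $\mathrm{EqPathRefl}$ follow from the other axioms. By Lemma 8, we can check this in an interpretation based on a general quiver. The cases involving a trivial path hold by definition. If $p\sim q$ with $p$ and $q$ nontrivial, the bigon with sides $p,q$ satisfies $\mathrm{commute}$, and $\mathrm{PathCom}$ gives $q\sim p$. By $\mathrm{IdE}$ and $\mathrm{CompE}$, every arrow $f$ lies in a triangle satisfying $\mathrm{commute}$, so $f\sim f$ by $\mathrm{PathCom}$. Then (1) gives $p\sim p$ for longer paths.

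## 4 Undecidability of the commerge problem

Given embeddings $m_1,\dots,m_k$ into a quiver $Q$, the *commerge problem* of [4] asks whether the sentence
$$\forall_Q\,x,\quad\bigwedge_{i=1}^k\mathrm{commute}(m_i^*x)\ \to\ \mathrm{commute}(x)\tag{3}$$
holds in all models. It is shown in [4, Section 6] that this problem is undecidable when cycles are allowed, and that $\mathcal T_{\rm cat}$ is undecidable. The reduction there uses an equivalence of categories, and quivers whose number of vertices grows with the input. We give a direct reduction with three vertices. As in [4], we start from Markov's theorem [5]: *no algorithm decides whether a given finite presentation defines the trivial monoid.*

**Theorem 12.** *No algorithm decides, given embeddings into a quiver with three vertices, whether (3) holds in all models of $\mathring{\mathcal T}_{\rm cat}$. No algorithm decides whether a given sentence over $\Sigma$ holds in all models of $\mathcal T_{\rm cat}$.*

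*Proof.* By Theorem 7, we need only consider diagrams in small categories.

Let $N$ be a finitely presented monoid. Let $W$ consist of the empty word $\varepsilon$, the generators, and all prefixes, proper or not, of both sides of the relations. Let $R\subseteq W^3$ consist of the triples $(g,h,gh)$ lying in $W^3$, and of a triple $(g,\varepsilon,g')$ for each relation $g=g'$. Then $gh=k$ holds in $N$ for all $(g,h,k)\in R$.

Conversely, let $\varphi$ map $W$ to a monoid, with
$$\varphi(\varepsilon)=1\qquad\text{and}\qquad\varphi(g)\cdot\varphi(h)=\varphi(k)\quad\text{for all }(g,h,k)\in R.\tag{4}$$
By induction on the length, $\varphi$ sends each word of $W$ to the product of the images of its letters. It also respects the relations. Hence it factors through a homomorphism defined on $N$.

Let $Q$ have vertices $0,1,2$, an arrow $r\colon2\to0$, and, for each $g\in W$, arrows
$$a_g\colon0\to1,\qquad b_g\colon1\to2,\qquad c_g\colon0\to2 .$$
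As premises of (3), take the cycle $\{a_\varepsilon,b_\varepsilon,r\}$ and the triangles $\{a_g,b_h,c_k\}$ for $(g,h,k)\in R$. We claim that (3) is valid if and only if $N$ is trivial.

Suppose that (3) is valid, and view $N$ as a category with one object. Send $r$ to $1$, and $a_g,b_g,c_g$ to the class of $g$. This diagram satisfies the premises, so it commutes. Comparing $a_g$ with $a_\varepsilon$ shows that every generator equals $1$.

Suppose now that $N$ is trivial, and let $x$ satisfy the premises. Each morphism of the commutative cycle is inverse to the composite of the other two. Hence $u_0=1_{x(0)}$, $u_1=x(a_\varepsilon)$ and $u_2=x(a_\varepsilon)\cdot x(b_\varepsilon)$ are invertible. Replacing $x(e)$ by $u_i\cdot x(e)\cdot u_j^{-1}$, for each arrow $e\colon i\to j$, does not change which subdiagrams commute. We may therefore assume that $x(a_\varepsilon)$ and $x(b_\varepsilon)$ are identities, and then so is $x(r)$.

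The triples $(g,\varepsilon,g)$ and $(\varepsilon,g,g)$ give $x(a_g)=x(c_g)=x(b_g)$. Call this endomorphism $\varphi(g)$. The triangles give (4), so $\varphi$ factors through the trivial monoid $N$. Thus $x$ consists of identities, and it commutes. This proves the claim, and the first assertion follows from Markov's theorem.

For the second assertion, delete $r$ and replace the premise on the cycle by $\mathrm{Id}(s(e^*x),e^*x)$ for $e=a_\varepsilon$ and $e=b_\varepsilon$. The result is a sentence over $\Sigma$. Its new premises say that $x(a_\varepsilon)$ and $x(b_\varepsilon)$ are identities, as seen in the proof of Theorem 7. By the same argument, it is valid if and only if $N$ is trivial. ∎

## 5 Conclusion

The description of the models comes down to two inductions. The first, on quivers, identifies the elements of a model with morphisms into a general quiver. The second, on paths, identifies $\sim$ with equality of composites. Between them, the category laws are checked directly on arrows.

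The language, the axioms and Theorem 7 are due to Mahboubi and Piquerez [4], as is Theorem 12 apart from the bound on the number of vertices. Theirs is the only earlier proof of Theorem 7 that we know of, and ours keeps two of its ingredients. Lemma 8 is a functorial form of their general pushout lemma [4, Lemma 19], extended to cycles and proved with a single induction step. Lemma 9 uses $\mathrm{ComEq}$, $\mathrm{CompE}$ and $\mathrm{IdE}$ as they do, and adds the check that identities are loops. What we remove is the free category, its quotient, and the comparison of that quotient with the model. The sequel by Guillemet, Mahboubi and Piquerez [2] implements the language in Coq, with a decision procedure for the acyclic commerge problem.

Several standard ideas are used above. Comparing two functors one cell at a time comes from algebraic topology. Working with normal forms in place of a quotient, and splitting relations into triples, are routine in combinatorial algebra. That a sheaf on graphs is determined by its values on elementary graphs is familiar from nerve theorems; see Joyal and Kock [3, Sections 2 and 3]. Ayala, Mazel-Gee and Rozenblyum [1, Theorem D] describe $(\infty,1)$-categories as certain sheaves on finite quivers. In those theorems, composition is carried by maps of shapes that send an arrow to a path. The signatures considered here have no such maps, so composition has to be recovered from the predicate $\mathrm{commute}$.
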